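# SHARP WORST-CASE BIAS OF LIPSCHITZ SINKHORN WEIGHTS IN LONG-TERM DOSE-RESPONSE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent long-term dose-response methods align an observational cohort with a trial by entropic optimal transport over bounded Lipschitz weights, and budget $O(\varepsilon\log(1/\varepsilon))$ for the regularization. We determine the true worst-case order of this bias. We study the population objective with distance cost, on a cube of fixed dimension, with the true density ratio in the weight class. Writing $h=(\varepsilon^2\log(1/\varepsilon))^{1/3}$, we show that the joint Wasserstein error has order $h^2$. The conditional error, on which identification depends, has order $h$ and so exceeds the budget polynomially. The upper bounds require no smoothness of the data law. The matching lower bounds, for the full Lipschitz class, hold even without confounding, and no entropy penalty on the weights improves the worst case. Across $T$ analysis windows, the worst-case mean squared bias of the sequential g-formula has order $\min\{1,Th^2\}$, for block dimension at least eight and a fixed positive weight penalty. The results extend to all power costs with exponent $p\ge1$.

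## 1 INTRODUCTION

Trials seldom last long enough to record chronic outcomes, and the cohorts that do record them are confounded. Data fusion links the two sources through short-term surrogates (Athey et al., 2020). One approach reweights the cohort until its surrogate transitions agree with those of the trial (Yang et al., 2024).

The Window-based Sequential Causal Framework (WSCF; Anonymous, 2027) does this in every analysis window and assembles the transitions by a sequential g-formula. Its Theorem 3 shows that, for bounded Lipschitz weights, vanishing joint transport cost forces vanishing conditional error. The proof uses compactness and gives no rate. The weights are computed by Sinkhorn iterations, and its Appendix B.3 charges $O(\varepsilon\log(1/\varepsilon))$ for the resulting alignment floor.

That charge measures how much regularization changes the *value* of a transport problem. The g-formula depends instead on how far the *minimizing weights* move, and on what this does to conditional laws. This raises our central question: how large is the floor for the quantities that long-term identification uses?

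We answer it with matching bounds. Entropic transport rewards weights for moving mass to places where the trial law is concentrated. A mismatch $W$ below the regularization scale costs only about $W^2/\varepsilon$, and a Lipschitz weight can turn it into a conditional error of order $\sqrt W$. Under the assumptions of Section 3, our contributions for the distance cost are as follows:

- We bound the joint error by $O(\varepsilon^{4/3}\log^{2/3}(1/\varepsilon))$ and the conditional error by $O(\varepsilon^{2/3}\log^{1/3}(1/\varepsilon))$, for every law on the cube (Theorem 1).
- For the full Lipschitz class, we construct a randomized study that attains both bounds, including the logarithms (Theorem 2). A single law attains them along a sequence, up to any prescribed vanishing factor (Theorem 3).
- We determine how the floor accumulates in the long-term response, jointly in $\varepsilon$ and the horizon, for block dimension at least eight and a fixed positive weight penalty (Theorem 4).

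## 2 RELATED WORK

The entropic value gap is $O(\varepsilon\log(1/\varepsilon))$ (Genevay et al., 2019), and this order cannot be improved in general (Carlier et al., 2023; see also Cardoso-Perelló et al., 2026). Combined with an interpolation inequality of the kind in Chae & Walker (2020), it gives joint error $O(\varepsilon\log(1/\varepsilon))$ and conditional error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. To our knowledge, these are the best bounds previously available without smoothness of the data law. We improve both exponents and show that the new ones are optimal.

The existence of entropic bias is well known. Rigollet & Weed (2018) identify entropic projection with deconvolution for classes closed under domination, which Lipschitz weight classes are not. Burman et al. (2026) analyze the regularization bias of trial weights read from an entropic plan, without a Lipschitz constraint. For distance and squared-distance costs, the Sinkhorn divergence removes the population bias (Feydy et al., 2019), and Dunipace (2021) uses it for causal weighting. Our lower bounds concern the uncorrected objective.

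Three ideas in our proofs have precedents. Symmetric Sinkhorn scalings are known to approximate the inverse square root of a smooth density (Marshall & Coifman, 2019; Landa & Cheng, 2023); we need a version for arbitrary measures. Our curvature bound uses exponential test functions as in Bobkov & Götze (1999). Our competitor pushes an optimal plan forward along one marginal, as in Eckstein & Nutz (2022).

## 3 PRELIMINARY

Fix one window. Its alignment block is $x=(a,s,r)\in\mathcal X=[0,1]^d$, $d\ge2$, consisting of the dose $a$, the surrogate $s$ and the encoded history $r$, which may be empty. The observational and trial laws are $P_0$ and $P_1$. For a positive function $w$, write $P_0^w=wP_0/\int w\,dP_0$. Distances are Euclidean.

### 3.1 ALIGNMENT ASSUMPTIONS

Fix $0<\underline\omega<1<\overline\omega$ and $K>0$. Let $\mathcal F_{\max}$ be the set of all $K$-Lipschitz functions from $\mathcal X$ to $[\underline\omega,\overline\omega]$.

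**Assumption 1 (Regular weights).** *The weight class satisfies $\mathcal F\subseteq\mathcal F_{\max}$.*

**Assumption 2 (Realizability).** *$P_1=P_0^{w^\sharp}$ for some $w^\sharp\in\mathcal F$.*

**Assumption 3 (Density level).** *$P_1$ has a density bounded by $M\in[e,\infty]$. The value $M=\infty$ imposes no condition and allows singular laws.*

A1 is the weight regularity in condition (R1) of WSCF. Under A2, unregularized population transport aligns the sources exactly, so every error below is due to regularization.

### 3.2 ENTROPIC TRANSPORT WEIGHTS

For $p\ge1$, $\varepsilon>0$ and $\lambda\ge0$, define

$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^p\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu),$$

$$\mathcal J(w)=\mathrm{OT}_\varepsilon(P_0^w,P_1)+\varepsilon\lambda\,\mathrm{KL}(P_0^w\|P_0).\tag{1}$$

WSCF uses $p=1$. Taking $\lambda=1$ gives the plan entropy of Cuturi (2013), up to an additive constant. Larger $\lambda$ adds a further entropy penalty on the weights. We call $\hat w\in\mathcal F$ an *$\eta$-minimizer* if $\mathcal J(\hat w)\le\inf_{\mathcal F}\mathcal J+\eta$.

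The joint and conditional errors are

$$W(w)=W_1(P_0^w,P_1),\qquad \mathrm{OT}^{\rm con}(w)=\mathbb E_{P_1}W_1\big(P_0^w(S\mid A,R),P_1(S\mid A,R)\big).$$

Define $\mathrm{TV}(w)$ and $\mathrm{TV}^{\rm con}(w)$ likewise with total variation. Positive constants $c,C$ depend only on $d,p,K,\underline\omega,\overline\omega$, and subscripts show further dependence.

Write $P_0^w=(1+u)P_1$, and let $\|\cdot\|$ be the $L^2(P_1)$ norm. Since $1+u$ is proportional to $w/w^\sharp$, we have $c\le1+u\le C$ and $\mathrm{Lip}(u)\le C$. Moreover,

$$\frac{\mathrm{OT}^{\rm con}}{\sqrt d}\le\mathrm{TV}^{\rm con}\le2\,\mathrm{TV}\le\|u\|,\qquad \|u\|^2=\int u\,d(P_0^w-P_1)\le CW.\tag{2}$$

The second inequality is the ratio rule of WSCF. It follows by comparing both joint laws with the law that has the $(A,R)$-marginal of $P_1$ and the conditional kernel of $P_0^w$.

Our rates are expressed through

$$\sigma=\varepsilon^{1/p},\qquad L=\log\min\{M,1/\sigma\},\qquad h=(\sigma^2L)^{1/3}.\tag{3}$$

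We always assume $\sigma\le1/e$.

## 4 MAIN RESULTS

All proofs are in the Appendix.

### 4.1 Upper Bound on the Alignment Floor

**Theorem 1 (Alignment rate).** *Under A1–A3, every $\varepsilon Lh$-minimizer satisfies*

$$W(\hat w)\le C_\lambda h^2.$$

*Consequently $\|u\|$, $\mathrm{TV}(\hat w)$, $\mathrm{TV}^{\rm con}(\hat w)$ and $\mathrm{OT}^{\rm con}(\hat w)$ are at most $C_\lambda h$.*

The class need not be convex, and the support need not be connected. For $p=1$ and a fixed density bound, the rates are $\varepsilon^{4/3}$ and $\varepsilon^{2/3}$.

### 4.2 Matching Lower Bounds

**Theorem 2 (Sharpness).** *Let $\mathcal F=\mathcal F_{\max}$. There are constants $c,\varepsilon_0,M_0>0$, independent of $\lambda$, with the following property. For every $\varepsilon\le\varepsilon_0$, $M\in[M_0,\infty]$ and $\lambda\ge0$, there is a pair $(P_0,P_1)$ satisfying A2–A3 for which every $c\varepsilon Lh$-minimizer has*

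$$\mathrm{OT}^{\rm con}(\hat w)\ge ch,\qquad W(\hat w)\ge ch^2.$$

*The trial dose is uniform and independent of the history. If $\lambda\le1/h$, then $P_0=P_1$.*

By (2), all the bounds of Theorem 1 are sharp. Since $\lambda$ may depend on $\varepsilon$, tuning the weight penalty cannot improve the worst-case order. For $p=1$, the budget $\varepsilon\log(1/\varepsilon)$ is a valid but loose bound on the joint error. It does not bound the conditional error.

The law in Theorem 2 depends on $\varepsilon$. This dependence can be removed at an arbitrarily small cost.

**Theorem 3 (A single law).** *Let $\mathcal F=\mathcal F_{\max}$ and $M=\infty$. Fix $\lambda\ge0$ and a positive function $\alpha$ with $\alpha(\varepsilon)\to0$ as $\varepsilon\to0$. There are a law $P_0=P_1$ and a sequence $\varepsilon\to0$ along which every minimizer satisfies $\mathrm{OT}^{\rm con}(\hat w)\ge\alpha(\varepsilon)h$ and $W(\hat w)\ge\alpha(\varepsilon)h^2$.*

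### 4.3 Long-Term Dose Response

Let $E$ collect the dose path, the covariate path and the baseline state. We use the factorization underlying the sequential g-formula. Given $E$, the trial surrogates $S_1,\dots,S_T$ are drawn successively from kernels $P_{1,t}(S_t\mid A_t,R_t)$, where $R_t$ is a function of $E$ and the preceding surrogate window.

Let the outcome regression be a known function of $E$ and the final window, with values in $[-1,1]$. Integrating it against the trial kernels gives the response $\Psi(E)$. Integrating it against the kernels $P_{0,t}^{\hat w_t}(S_t\mid A_t,R_t)$, where $\hat w_t$ minimizes (1) in window $t$, gives $\hat\Psi(E)$. Expectations over $E$ use its trial law.

**Theorem 4 (Accumulated bias).** *(i) If A1–A3 hold in every window with common constants, then*

$$\mathbb E(\hat\Psi-\Psi)^2\le C_\lambda\min\{1,Th^2\}.$$

*(ii) Let $\mathcal F=\mathcal F_{\max}$, $M=\infty$ and $d\ge8$, and fix $\lambda>0$. For all sufficiently small $\varepsilon$ and all $T\ge2$, there is a study with identical sources, independent uniform doses and window width one such that $\Psi\equiv0$ and*

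$$\mathbb E\hat\Psi^2\ge c_\lambda\min\{1,Th^2\}.$$

Regularization alone can therefore create a response of constant size after about $h^{-2}$ periods.

### 4.4 Finite Samples

**Corollary 1.** *Fix $\lambda$, and replace $P_0,P_1$ in (1) by empirical laws of i.i.d. samples of sizes at least $n$. If $n^{-1/d}\log n=o(\varepsilon Lh)$ as $n\to\infty$, the conclusions of Theorems 1 and 2 hold for the empirical minimizers with probability tending to one.*

## 5 CONSTRUCTION OF THE HARD STUDY

The study has a surrogate whose mean ignores the dose but whose noise level varies with it. If the surrogate is a vector, $s$ now denotes its first coordinate. The remaining $d-2$ coordinates are independent of $(A,S)$ and have a law $\rho$, which is uniform unless stated otherwise.

**Bands.** The dose $A$ is uniform on $[0,1]$. The surrogate lies in $[0,\frac13]$ or $[\frac23,1]$, each with conditional probability $\frac12$. The function $\beta(s)=\max\{-1,\min\{1,6s-3\}\}$ labels these bands by $-1$ and $+1$.

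**Comb.** Take an integer $k\ge1$, an interval $I\subseteq[0,1]$ with endpoints in $\mathbb Z/k$, and $\Lambda\ge1$. Cut each band into $k$ equal intervals. When $A\in I$, choose one of the $2k$ midpoints $s_0$ uniformly, draw an independent $\xi$ uniform on $[-\frac12,\frac12]$, and set

$$S=s_0+\ell_b(A)\,\xi,\qquad b=\beta(s_0),\qquad \ell_b(a)=\frac1{3k}\exp\{-\Lambda(2+b\sin2\pi ka)\}.\tag{4}$$

We call this a $(k,\Lambda)$-comb on $I$, and call the strip around each $s_0$ a *tooth*. Disjoint intervals may carry different combs. At all other doses, $S$ is uniform on the two bands.

**Spurious response.** Define

$$\zeta(x)=\beta(s)\sin(2\pi ka)\mathbf 1_I(a).$$

This function is $13k$-Lipschitz, with mean zero and second moment $|I|/2$. On the teeth, the density of $(A,S)$ is $\tilde q=\frac32e^{\Lambda(2+\zeta)}$.

Tilting the law by $1+\tau\zeta$ favors the narrow parts of the teeth. We show that this lowers $\mathcal J/\varepsilon$ by order $\Lambda\tau$, at a transport cost $O(\tau^2/(k\sigma)^2)$. The Lipschitz constraint allows $\tau\asymp1/k$, and the two terms balance at $\tau^3\asymp\sigma^2\Lambda$. The bands narrow at different doses, so the tilt makes the band label depend on the dose.

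## 6 CONCLUSION

For Lipschitz weights and distance cost, the worst-case entropic floor has order $(\varepsilon^2\log(1/\varepsilon))^{2/3}$ jointly and $(\varepsilon^2\log(1/\varepsilon))^{1/3}$ conditionally. Improving these rates requires further assumptions or a different objective, such as the Sinkhorn divergence.

Our results concern minimizers of (1), and do not model mini-batching or barycentric post-processing. The constants depend on the dimension, and we do not claim that the sample threshold in Corollary 1 is optimal. The example for Theorem 4 has persistent memory, so contracting dynamics may accumulate less bias.

## A PROOFS OF THEORETICAL RESULTS

Write $\nu=P_1$ and $z=|x-y|/\sigma$, and let $\mathrm{sd}$ denote standard deviation under $\nu$. We use standard entropic duality (Feydy et al., 2019; Nutz, 2022):

$$\frac{\mathrm{OT}_\varepsilon(\mu,\nu)}\varepsilon=\max_{\phi,\psi\in C(\mathcal X)}\Big\{\int\phi\,d\mu+\int\psi\,d\nu+1-\iint e^{\phi(x)+\psi(y)-z^p}d\mu\,d\nu\Big\}.\tag{5}$$

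For $\mu=\nu$, the maximum equals $2\int F\,d\nu$ and is attained at $\phi=\psi=F$, where

$$e^{-F(x)}=\int e^{F(y)-z^p}\,d\nu(y)\quad\text{for all }x.\tag{6}$$

The optimal plan $\pi_\nu=e^{F(x)+F(y)-z^p}\,\nu\otimes\nu$ is symmetric.

Partition $\mathcal X$ into cells of side $1/n_\sigma$, where $n_\sigma=\lceil1/\sigma\rceil$, and let $Q(x)$ be the cell containing $x$. For any positive random variable $Y$, the bound $(\log^-Y)^2\le2/Y$ gives

$$\|\log Y\|\le\|\log^+Y\|+(2\,\mathbb E[1/Y])^{1/2}.\tag{7}$$

### A.1 The Potential Layer

**Lemma 1 (Self-transport).** *For every probability measure $\nu$ on $\mathcal X$:*

*(i) $\int e^{z/2}\,d\pi_\nu\le C$;*

*(ii) $\|F+\frac12\log\nu(Q(\cdot))\|\le C$;*

*(iii) $\int_Qe^{2F}d\nu\le C$ for every cell $Q$;*

*(iv) under A3, $\mathrm{sd}(F)\le CL$.*

*Proof.* Index the cells by $i\in\mathbb Z^d$, and put $\nu_i=\nu(Q_i)$ and $m_i=\int_{Q_i}e^Fd\nu$. Within a cell $z\le\sqrt d$, so

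$$\nu_i\ge\pi_\nu(Q_i\times Q_i)\ge c\,m_i^2.$$

On $Q_i\times Q_j$ we have $z\ge|i-j|/2-\sqrt d$. Since $z^p\ge z-1$, it follows that $e^{z/2-z^p}\le Ce^{-|i-j|/4}$ there. The integral in (i) is therefore at most $C\Sigma$, where

$$\Sigma=\sum_{i,j}e^{-|i-j|/4}\sqrt{\nu_i\nu_j}\le\sum_{i,j}e^{-|i-j|/4}\,\frac{\nu_i+\nu_j}2\le C.$$

Let $D$ be the function in (ii). Then $\int e^Dd\nu=\sum_i\sqrt{\nu_i}\,m_i\le C$. By (6), $\int e^{-D}d\nu\le\sum_i\sqrt{\nu_i}\sup_{Q_i}e^{-F}\le C\Sigma$. Now (ii) follows from $D^2\le e^D+e^{-D}$.

On a cell of positive mass, (6) gives $e^F\le C/m_i$. Integrating against $e^F\nu$ proves (iii).

Finally, $Y=n_\sigma^d\nu(Q(\cdot))$ satisfies $Y\le\min\{M,n_\sigma^d\}$ and $\mathbb E[1/Y]\le1$. Thus (7) and (ii) give (iv). □

For a probability measure $\mu=(1+u)\nu$, define the remainder

$$\mathcal D(u)=\frac{\mathrm{OT}_\varepsilon(\mu,\nu)-\mathrm{OT}_\varepsilon(\nu,\nu)}\varepsilon-\int Fu\,d\nu.$$

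**Lemma 2 (Curvature).** *If $|u|\le C$ and $\mathrm{Lip}(u)\le C$, then $\mathcal D(u)\ge0$ and*

$$W_1(\mu,\nu)\le C\sigma\big(\sqrt{\mathcal D(u)}+\mathcal D(u)+\sigma\big).$$

*Proof.* Choose a 1-Lipschitz $g$ with $\int g\,d(\mu-\nu)=W:=W_1(\mu,\nu)$. For $0\le\vartheta\le\frac14$, insert $\phi=F+\vartheta g/\sigma$ and $\psi=F-\vartheta g/\sigma$ in (5). With $\Delta=\vartheta(g(x)-g(y))/\sigma$, this gives

$$\mathcal D(u)\ge\frac{\vartheta W}\sigma-\int(e^\Delta-1)(1+u(x))\,d\pi_\nu.$$

By the symmetry of $\pi_\nu$ and Lemma 1(i),

$$\int\Delta\,(1+u(x))\,d\pi_\nu=\frac12\int\Delta\,(u(x)-u(y))\,d\pi_\nu\le C\vartheta\sigma.$$

Also $0\le e^\Delta-1-\Delta\le\vartheta^2z^2e^{z/4}\le C\vartheta^2e^{z/2}$. Hence

$$\mathcal D(u)\ge\vartheta W/\sigma-C\vartheta\sigma-C\vartheta^2.$$

Take $\vartheta=0$ for the first claim, and $\vartheta=\min\{\frac14,\sqrt{\mathcal D(u)}+\sigma\}$ for the second. □

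### A.2 The Alignment Layer

Put $V=F+\lambda\log w^\sharp$ and $\mu=P_0^w=(1+u)\nu$. Splitting $\log(d\mu/dP_0)$ into $\log(d\mu/d\nu)+\log(d\nu/dP_0)$ gives the identity

$$\frac{\mathcal J(w)-\mathcal J(w^\sharp)}\varepsilon=\int Vu\,d\nu+\mathcal D(u)+\lambda\,\mathrm{KL}(\mu\|\nu).\tag{8}$$

**Lemma 3.** *Suppose $w\in\mathcal F$, the left side of (8) is at most $e_0\ge0$, and $\mathrm{sd}(V)\le v$ with $v\ge1$. Then $\mathcal D(u)\le v\|u\|+e_0$ and*

$$\|u\|\le C\big[(\sigma^2v)^{1/3}+\sigma v+(\sigma^2e_0)^{1/4}+(\sigma e_0)^{1/2}\big].$$

*Proof.* Since $\int u\,d\nu=0$, the first claim follows from (8) by Cauchy–Schwarz. Then (2) and Lemma 2 give

$$\|u\|^2\le C\max\big\{\sigma\sqrt{v\|u\|},\ \sigma v\|u\|,\ \sigma\sqrt{e_0},\ \sigma e_0,\ \sigma^2\big\}.$$

Solving each case proves the second claim. □

*Proof of Theorem 1.* By Lemma 1(iv), Lemma 3 applies with $v=C_\lambda L$ and $e_0=Lh$. We have $\sigma^2L=h^3$, and $\sigma L\le Ch$ because $\sigma L^2\le C$. Therefore $\|u\|\le C_\lambda h$ and $\mathcal D(u)\le C_\lambda Lh$. Since $Lh\le C$ and $\sigma\le h$, Lemma 2 gives

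$$W\le C_\lambda\big(\sigma\sqrt{Lh}+\sigma^2\big)\le C_\lambda h^2.$$

The other bounds follow from (2). □

*Proof of Corollary 1.* For fixed $\psi$, the maximizing $\phi$ in (5) is $-\log\int e^{\psi(y)-z^p}d\nu(y)$. It does not depend on $\mu$, and $\varepsilon\phi$ is $C$-Lipschitz. Hence $\mathrm{OT}_\varepsilon$ is $C$-Lipschitz in each marginal for $W_1$.

For $w\in\mathcal F_{\max}$ and any 1-Lipschitz $g$ with $g(0)=0$, the functions $w$, $gw$ and $w\log w$ are $C$-Lipschitz. The empirical objective $\hat{\mathcal J}$ therefore satisfies

$$\sup_w|\hat{\mathcal J}(w)-\mathcal J(w)|\le C_\lambda\big[W_1(\hat P_0,P_0)+W_1(\hat P_1,P_1)\big].$$

For every law on $[0,1]^d$ with $d\ge2$, the expected empirical $W_1$ error is at most $Cn^{-1/d}\log(1+n)$ (Fournier & Guillin, 2015). By Markov's inequality, with probability tending to one every empirical minimizer meets the tolerances of Theorems 1 and 2. □

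### A.3 The Comb Layer

Let $\nu$ be a law from Section 5. Fix one of its combs, and call $\{a\in I\}$ the *slab*. We call $\sigma$ *admissible* if it is below a sufficiently small constant, the slab is a union of cells, all other comb intervals are at distance at least $2\sigma$, and

$$k\le\sigma^{-3/4},\qquad1\le\Lambda\le\tfrac1{18}\log(1/\sigma).$$

For admissible $\sigma$, formula (4) gives

$$\ell_b\ge\sigma^{11/12}/3\ge\sigma,\qquad|\ell_b'|\le\tfrac{2\pi}3\Lambda e^{-\Lambda}\le1,\qquad|\ell_b''|\le Ck.\tag{9}$$

Let $q$ be the density of $(A,S)$, and let $\bar q$ be its average over each planar grid cell.

**Lemma 4 (Cell masses).** *For admissible $\sigma$, the sum of $\sup_Q\tilde q$ over the planar cells of positive mass in the slab is at most $C\sigma^{-2}$. Moreover,*

$$\big\|\mathbf 1_I\,\big(\log\bar q-\Lambda(2+\zeta)\big)\big\|\le C.$$

*Proof.* On a cell, $\log\tilde q$ varies by at most $Ck\Lambda\sigma\le C$. By (9), each cell of positive mass lies in a thickened tooth $\{|s-s_0|\le\ell_b(a)/2+2\sigma\}$. These sets stay inside their bands because $k\sigma$ is small. The integral of $\tilde q$ over their union is thus at most $\sup(\ell_b+4\sigma)/\ell_b\le5$, which proves the first claim.

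Put $Y=\bar q/\tilde q$ on the slab and $Y=1$ elsewhere. Then $Y\le C$, and the first claim gives $\mathbb E[1/Y]\le C$. Apply (7). □

**Lemma 5 (Cost of the tilt).** *For admissible $\sigma$, any $\rho$, and $0<\tau\le\min\{\frac12,k\sigma\}$,*

$$\mathcal D(\tau\zeta)\le C\tau^2/(k\sigma)^2.$$

*Proof.* *Step 1 (a singular moment).* We claim that

$$\int\mathbf 1_I(a)\,(1+z^{p-2})\,d\pi_\nu\le C,\tag{10}$$

where $a$ is the dose coordinate of $x$. Lemma 1(i) handles the region $z>1$.

For the region $z\le1$, let $q_*$ be $q$ restricted to the $\sigma$-neighborhood of the slab. Off the slab, $q_*\le\frac32$. For each cell $Q_j'$ in the remaining $d-2$ coordinates, set

$$g_j(a,s)=q_*(a,s)\int_{Q_j'}e^{F(a,s,x')}\rho(dx').$$

If $d=2$, there is one trivial such cell. Cauchy–Schwarz, Lemma 1(iii) and Lemma 4 give

$$\int g_j^2\,da\,ds\le\rho(Q_j')\int_{[0,1]^2\times Q_j'}e^{2F}q_*\,d\nu\le C\rho(Q_j')\,\sigma^{-2}.$$

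When $z\le1$, the planar parts of $x$ and $y$ are at some distance $D\le\sigma$, and $1+z^{p-2}\le2\sigma/D$. The planar kernel $(\sigma/D)\mathbf 1_{D\le\sigma}$ has integral $2\pi\sigma^2$, and each $Q_j'$ is within distance $\sigma$ of at most $C$ cells. By Young's convolution inequality, this region contributes at most $C\sigma^2\sum_j\int g_j^2\le C$.

*Step 2 (moving along the teeth).* The map

$$G_b(a)=a+\frac{\tau b}{2\pi k}(1-\cos2\pi ka)$$

is an increasing bijection of $I$ with derivative $1+\tau b\sin2\pi ka$. Let $v_b=G_b^{-1}-\mathrm{id}$ on $I$, and $v_b=0$ elsewhere. Then $v_b$ vanishes at the endpoints of $I$. Differentiating the inverse gives

$$|v_b|\le\frac{\tau}{\pi k},\qquad|v_b'+\tau\zeta|\le4\tau^2\quad\nu\text{-a.e.}\tag{11}$$

Let $\mathsf T$ replace $a$ by $a+v_b(a)$, keeping $s_0$, $\xi$ and the remaining coordinates fixed. It is invertible on a set of full measure and sends $\nu$ to $\mu=(1+\tau\zeta)\nu$. By (9),

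$$|\mathsf Tx-x|\le\tau/k\le\sigma,\qquad \mathsf Tx-x=v_b(a)\,(1,\ell_b'(a)\xi,0)+O(\tau^2/k).\tag{12}$$

*Step 3 (the new plan).* The plan $(\mathsf T\times\mathrm{id})_\#\pi_\nu$ couples $\mu$ and $\nu$. Its entropy relative to the product of its marginals equals that of $\pi_\nu$, so only the transport cost changes. For vectors $y\ne0$ and $|e|\le1$,

$$|y+e|^p\le|y|^p+p|y|^{p-2}y\cdot e+C|e|^2(1+|y|^{p-2}).$$

This follows from concavity of $t\mapsto t^{p/2}$ when $p\le2$, and from Taylor's formula when $p>2$.

Since $\nu$ has no atoms, (6) shows that $F$ is $C^1$ with $\nabla F(x)=\int\nabla_xz^p\,\pi_\nu(dy\mid x)$. In particular, $\int|\nabla F|\,d\nu\le C/\sigma$. Using (10), we obtain

$$\frac{\mathrm{OT}_\varepsilon(\mu,\nu)-\mathrm{OT}_\varepsilon(\nu,\nu)}\varepsilon\le\int\nabla F\cdot(\mathsf Tx-x)\,d\nu+\frac{C\tau^2}{(k\sigma)^2}.$$

The remainder in (12) contributes at most $C\tau^2/(k\sigma)\le C\tau^2/(k\sigma)^2$. Integration by parts in $a$, with $s_0$, $\xi$ and the remaining coordinates fixed, turns the main term into $-\int v_b'F\,d\nu$. Hence

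$$\mathcal D(\tau\zeta)\le-\int(v_b'+\tau\zeta)F\,d\nu+\frac{C\tau^2}{(k\sigma)^2}.$$

The function $v_b'+\tau\zeta$ has mean zero. By (11) and Lemma 1(iv) with $M=\infty$, the first term is at most $C\tau^2\log(1/\sigma)$. This is absorbed because $(k\sigma)^{-2}\ge\sigma^{-1/2}$. □

Call $\rho$ *flat* if the logarithm of the $\rho$-mass of the grid cell containing a $\rho$-random point has standard deviation at most $C$, for every $\sigma$. The uniform law is flat.

**Proposition 1 (Forced tilt).** *In the setting of Theorem 2, let $\rho$ be flat. There are a comb law $P_1$ with $I=[0,1]$ and $\Lambda=L/18$, and a law $P_0$ satisfying A2, such that every $c\varepsilon Lh$-minimizer has $\int\zeta\,dP_0^{\hat w}\ge ch$. If $\lambda\le1/h$, then $P_0=P_1$.*

*Proof.* *Step 1 (parameters).* Put $k=\lceil1/(\kappa h)\rceil$ and $\tau=\kappa_0/k$, with constants $\kappa_0,\kappa\in(0,1]$ chosen below. Let $\iota=0$ if $\lambda\tau\le1$, and $\iota=1$ otherwise. Define

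$$w^\sharp=e^{-2\iota\tau\zeta},\qquad P_0\propto\nu/w^\sharp,\qquad w_0=(1+\tau\zeta)w^\sharp.$$

Since $\tau\le h$, the sources coincide when $\lambda\le1/h$. Both weights are $1+O(\tau)$ and have Lipschitz constant $O(\kappa_0)$. Fix $\kappa_0$ so that they belong to $\mathcal F_{\max}$ for small $\varepsilon$.

For fixed $\kappa$ and small $\varepsilon$, we have $\tau\asymp h$, $k\le\sigma^{-3/4}$ and $\tau\le k\sigma$. Lemma 5 then gives $\mathcal D(\tau\zeta)\le C\kappa^3L\tau$. Fix $\kappa$ so that this is at most $\Lambda\tau/16$. By choosing $M_0$ large and $\varepsilon_0$ small, we may assume that $L$ exceeds any given constant.

*Step 2 (the competitor).* Lemma 1(ii), Lemma 4 and flatness give

$$V=\text{constant}-\Gamma\zeta+f,\qquad\Gamma=\Lambda/2+2\iota\lambda\tau,\qquad\|f\|\le C.$$

For $w_0$ we have $u=\tau\zeta$, and $\lambda\,\mathrm{KL}(\mu\|\nu)\le\lambda\tau^2/2\le\Gamma\tau/4+\tau/2$. By (8),

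$$\frac{\mathcal J(w_0)-\mathcal J(w^\sharp)}\varepsilon\le-\frac{\Gamma\tau}2+\frac{\Gamma\tau}8+\frac{\Gamma\tau}4+C\tau\le-\frac{\Gamma\tau}{10}.$$

*Step 3 (every near-minimizer).* Choose the tolerance constant so that $cLh\le\Lambda\tau/40\le\Gamma\tau/20$. The left side of (8) at $\hat w$ is then at most $-\Gamma\tau/20$. The last two terms of (8) are nonnegative, so

$$\int\zeta u\,d\nu\ge\frac\tau{20}-\frac{C\|u\|}\Gamma.$$

Lemma 3 with $e_0=0$ and $v=C\Gamma$ gives

$$\|u\|/\Gamma\le C\big[(\sigma/\Gamma)^{2/3}+\sigma\big]\le Ch/L.$$

For large $L$, it follows that $\int\zeta\,dP_0^{\hat w}=\int\zeta u\,d\nu\ge\tau/40$. No constant depends on $\lambda$. □

*Proof of Theorem 2.* Apply Proposition 1 with uniform $\rho$. The trial density is at most $\frac32e^{3\Lambda}\le\frac32M^{1/6}\le M$, so A3 holds.

Let $m(a,r)$ be the conditional mean of $\beta(S)$ under $\mu=P_0^{\hat w}$. The corresponding mean under $\nu$ is zero, and $\beta$ is 6-Lipschitz. Thus

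$$\int\zeta\,d\mu\le\int|m|\,d\mu\le C\int|m|\,d\nu\le C\,\mathrm{OT}^{\rm con}(\hat w).\tag{13}$$

This proves the conditional bound, and (2) gives the joint bound. □

*Proof of Theorem 3.* Start from $\sigma_0=1$. We choose negative powers of two $\sigma_j\le\sigma_{j-1}/8$ recursively, and place the $j$-th comb on $I_j=[\sigma_{j-1}/2,\sigma_{j-1}]$. Take $\rho$ uniform and $w^\sharp=1$. Constants with subscript $j$ may depend on $\lambda$ and on stages before $j$, but not on $\sigma_j$ or later stages.

At stage $j$, write $\sigma=\sigma_j$, $I=I_j$ and $\Lambda=L/18$. Let $k$ be the least power of two above $1/(\kappa_jh)$, and put $\tau=\kappa_0/k$. For small $\sigma$, the comb is well defined and $\sigma$ is admissible. By Lemma 5, we can fix $\kappa_j$ so that $\mathcal D(\tau\zeta)\le|I|\Lambda\tau/16$.

All later combs lie in the column $\{a\le\sigma\}$, which has mass $\sigma$ and on which $\bar q\le\sigma^{-2}$. Elsewhere off the slab, $\bar q\le C_j$. Also $\mathbb E[1/\bar q]\le1$. Therefore (7), Lemma 1(ii) and Lemma 4 give, whatever the later choices,

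$$F=\text{constant}-\tfrac\Lambda2\zeta-\Lambda\mathbf 1_I+f,\qquad\|f\|\le C_j.$$

For small $\sigma$, the weight $1+\tau\zeta$ makes (8) at most $-|I|\Lambda\tau/8$. Every minimizer therefore satisfies

$$\frac12\int\zeta u\,d\nu\ge\frac{|I|\tau}8-\Big|\int\mathbf 1_Iu\,d\nu\Big|-\frac{C_j\|u\|}\Lambda.$$

Approximate $\mathbf 1_I$ by an $h^{-2/3}$-Lipschitz function with values in $[0,1]$ that differs from it on a dose set of length at most $2h^{2/3}$. Theorem 1 gives

$$\Big|\int\mathbf 1_Iu\,d\nu\Big|\le h^{-2/3}W+\sqrt2\,h^{1/3}\|u\|\le C_\lambda h^{4/3}.$$

Both error terms are $o(h)$ as $\sigma\to0$. By (13) and (2), for small $\sigma$ we have $\mathrm{OT}^{\rm con}\ge c_jh$ and $W\ge c_jh^2$. Choose $\sigma_j$ so small that also $\alpha(\sigma_j^p)\le c_j$. □

### A.4 The Sequential Layer

*Proof of Theorem 4(i).* Let $\mathbb P_E$ and $\hat{\mathbb P}_E$ be the surrogate path laws generated by the two families of kernels. Pinsker's inequality gives $(\hat\Psi-\Psi)^2\le2\,\mathrm{KL}(\mathbb P_E\|\hat{\mathbb P}_E)$.

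By the chain rule, the expectation of this divergence is the sum of the averaged conditional divergences of the $T$ windows. Each is at most the corresponding joint divergence

$$\mathrm{KL}(P_{1,t}\|P_{0,t}^{\hat w_t})=\int\big(u_t-\log(1+u_t)\big)\,dP_{1,t}\le C\|u_t\|^2\le C_\lambda h^2.$$

Together with $|\hat\Psi-\Psi|\le2$, this proves (i). □

*Proof of Theorem 4(ii).* Constants may now depend on $\lambda$.

*Step 1 (the study).* The surrogate has three coordinates: a scalar $s_t$, and the point at angle $\Theta_t$ on the circle inscribed in $[0,1]^2$. At baseline, $s_0=0$ and $\Theta_0$ is uniform. Put

$$n=\min\{\lfloor T/2\rfloor,\lfloor h^{-2}\rfloor\},\qquad\gamma=\gamma_0/\sqrt n,$$

where $\gamma_0$ is a small constant. The first $2n$ periods alternate:

- In an odd period, $\Theta_t=\Theta_{t-1}$, and $s_t$ given $A_t$ follows the comb of Proposition 1.
- In an even period, $s_t=0$ and $\Theta_t=\Theta_{t-1}+\gamma\,\zeta(A_{t-1},s_{t-1})$.

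After period $2n$ the surrogate stays fixed. The history $R_t$ consists of the previous surrogate and one further coordinate, equal to $A_{t-1}$ in even periods and zero otherwise. The block has dimension eight, and we pad it with zeros if $d>8$.

Both sources have this law, and the outcome is $\sin(\Theta_T-\Theta_0)$. Given $E$, the band labels are independent fair signs, so $\Psi\equiv0$. Reweighting does not change any deterministic kernel.

*Step 2 (the odd windows).* The first $n$ odd windows share one law. It is the comb law whose factor $\rho$ consists of two equal copies of a uniform point on the circle, together with constant coordinates. At most $C/\sigma$ cells have positive $\rho$-mass, and each has mass at most $C\sigma$. By (7), $\rho$ is flat. Proposition 1 therefore applies once $\lambda\le1/h$.

The set $\{P_0^w:w\in\mathcal F_{\max}\}$ is convex. The transport term is convex in this law by (5), and the entropy term is strictly convex because $\lambda>0$. Hence the minimizing law $\mu$ is unique.

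Rotating both copies of the circle is an isometry that preserves $\nu$. A rotated weight, restricted to the support, extends to a member of $\mathcal F_{\max}$ by Lipschitz extension and truncation. Uniqueness makes $\mu$ rotation invariant, so $u$ does not depend on the angle.

Under the reweighted kernels, the band labels are therefore independent given $E$, with means $m(A_t)$, where

$$m(a)=\frac{\mathbb E_\nu[\beta u\mid a]}{1+\bar u(a)},\qquad\bar u(a)=\mathbb E_\nu[u\mid a].$$

Theorem 1 gives $\|m\|+\|\bar u\|\le Ch$. Proposition 1 gives $\int_0^1m\,(1+\bar u)\sin(2\pi ka)\,da\ge ch$. The term containing $\bar u$ is $O(h^2)$, so for small $\varepsilon$,

$$ch\le\int_0^1m(a)\sin(2\pi ka)\,da\le Ch.\tag{14}$$

*Step 3 (accumulation).* Since the doses are independent, $\mathbb E\hat\Psi=\operatorname{Im}\varphi^n$, where

$$\varphi=\int_0^1\big[\cos(\gamma\sin2\pi ka)+i\,m(a)\sin(\gamma\sin2\pi ka)\big]\,da.$$

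We have $1-\gamma^2/2\le\operatorname{Re}\varphi\le1$. The imaginary part equals $\gamma$ times the integral in (14), up to an error $O(\gamma^3h)$. For small $\gamma_0$, it follows that $|\varphi|^n\ge\frac12$ and

$$c\gamma_0\sqrt n\,h\le n\arg\varphi\le C\gamma_0\sqrt n\,h\le1.$$

Thus $\mathbb E\hat\Psi\ge c\sqrt n\,h$. By Jensen's inequality, $\mathbb E\hat\Psi^2\ge cnh^2\ge c\min\{1,Th^2\}$. □
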